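# Guiding Diffusion ODEs after Averaging the Derivatives: Worst-Case Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A secant model, or flow map, crosses a diffusion ODE in one call. Classifier-free guidance can be trained into such a model, or applied afterwards by combining conditional and unconditional secants. We prove two worst-case lower bounds for the second option. They hold for every fixed guidance scale $w>1$ and every combination rule.

First, take one-dimensional Gaussian data with two equally likely classes, whose class probability is $R$-Lipschitz and near $1/2$. With calls accurate to $R^{-k}$ for a fixed $k\ge1$, sampling the guided ODE to a small constant total variation error takes $(\log R)^{1+o(1)}$ calls, with or without secants.

Second, take data of radius $R$ blurred by a unit Gaussian, in dimension at least $C\log R$, and allow classes as rare as $e^{-O(R^2)}$. Then $\widetilde\Omega(R^2)$ sequential rounds are necessary, even if each round returns polynomially many arbitrary bits about each of the two distributions separately. In polynomial dimension, Picard iteration without secants matches this bound for Wasserstein error, up to logarithms.

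## 1 Introduction

Diffusion models generate samples by integrating an ODE, at the cost of many network evaluations. Liu and Yue [1] reduce this cost by learning the *secant*, the average of the ODE's tangents between two times. They treat classifier-free guidance (CFG) [2] in two ways. Three of their losses learn the secant of the guided field. The fourth, STEE, learns conditional and unconditional secants and extrapolates them at inference. They suggest that this distinction matters for one-step generation, and leave the theory of guidance with secants open.

Extrapolation is only one possible rule. A sampler could also compose the two flow maps, run them backwards, search over time intervals, or reject samples. Each map solves its own ODE in one call, so one might hope that some rule samples the guided ODE in a few.

In this work, we show that no such rule exists in the worst case. There are two different obstructions.

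- **Averaging erases the guidance signal.** A class can differ from the unconditional data at one hidden scale, in a way that cancels in secants crossing that scale but changes the guided law. This forces $\Omega(\log R/\log\log R)$ polynomially accurate calls at small constant total variation (TV) error. It already happens for two balanced classes on the line, with an $R$-Lipschitz class probability (Theorem 2).
- **Guidance makes the two models interact.** For a class of probability $e^{-O(R^2)}$ in blurred data of radius $R$, the guided ODE can pass $\widetilde\Omega(R^2)$ messages between the two fields. No separate preprocessing shortens this exchange at polynomial bandwidth (Theorem 3).

In both settings, a solver that uses only tangents nearly attains the lower bound. By contrast, the exact secant of the guided field needs one call.

## 2 Related Work

**Few-step models and guidance.** Guidance was distilled into a network by Meng et al. [3]. Secants are a parametrization of flow maps [4], and extrapolation at inference is also used by IMM [5]. The guided ODE does not generally sample a tilted density [6, 7]; our target is the law it actually produces. Zhang [8] proves step-count barriers for guided DDIM, a particular solver. The energy weight in Proposition 1 is the one used in Feynman–Kac correctors [9].

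**Lower bounds for diffusion samplers.** Xun and Price [10] prove an $\widetilde\Omega(\sqrt d)$ bound for approximate scores by hiding an informative noise level, an idea that Theorem 2 shares. Later work gives further query bounds [11, 12] and treats parallel rounds [13]. These results concern score access and unguided targets, for which one exact secant call would suffice. For bounded data with Gaussian blur, unguided sampling takes $\widetilde O(\sqrt d)$ rounds of denoiser calls [14]. On the same data class, Theorem 3 gives $\widetilde\Omega(d)$ rounds for guidance, with far stronger oracles.

**Techniques.** We reduce from pointer chasing [15, 16]. Our two alternating registers follow Branicky's simulation of iterations by ODEs [17], and our frequency-doubling clock is inspired by snowflake embeddings [18]. The upper bounds use standard solvers, including parallel Picard iteration [19]. They are included to show tightness.

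## 3 Diffusion Models and Guidance

Let $x_t=t x_1+\sigma_tz$, where $x_1$ is a data sample, $z\sim\mathcal N(0,I)$ and $\sigma_t=\sqrt{1-t^2}$. The tangent is $v(x,t)=\mathbb E[\dot x_t\mid x_t=x]$. The flow of $\dot x=v(x,t)$ is
$$\Phi_{t,s}(x)=x+(s-t)f(x,t,s),$$
and $f$ is the secant. Superscripts $c$ and $u$ refer to the law $p^c$ of one class and to the unconditional law $p^u$.

Fix $w>1$. The *guided law* $\rho$ is the time-one law of
$$\dot x=wv^c(x,t)-(w-1)v^u(x,t),\qquad x(0)=z. \tag{1}$$
The inference rule of STEE is
$$x\leftarrow x+(s-t)\big(wf^c-(w-1)f^u\big)(x,t,s). \tag{2}$$
Other schedules, including those of [1], differ by known rescalings of space and time. These commute with guidance because the two weights sum to one.

Write $\gamma$ for the standard Gaussian density, $g$ for an independent standard Gaussian, and $P_th(x)=\mathbb E\,h(tx+\sigma_tg)$. The following identities are known in substance.

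**Proposition 1.**

(a) *If $x_1=y+g$ with $y\sim\mu$, then $v(x,t)$ is the mean of the probability measure proportional to $e^{t\langle x,y\rangle-t^2|y|^2/2}\mu(dy)$.*

(b) *Let $d=1$, $p^u=\gamma$ and $p^c=G\gamma$, with $G$ Lipschitz and $|G-1|\le1/2$. Then $v^u=0$ and $v^c=P_tG'/P_tG$. If $G-1$ is smooth and compactly supported, then*
$$\rho(x)=\gamma(x)G(x)^w\exp\Big(-w(w-1)\int_0^1t\,v^c(x(t),t)^2\,dt\Big), \tag{3}$$
*where $x(\cdot)$ is the guided trajectory ending at $x$.*

## 4 Guidance from Separate Secants

Samplers may be randomized and adaptive, with unlimited computation. Calls and rounds are counted in the worst case.

### 4.1 Two Balanced Classes

Let $\mathcal G(a,R)$ consist of the $R$-Lipschitz functions $G:\mathbb R\to[1-a,1+a]$ with $\int G\gamma=1$. Each splits $p^u=\gamma$ into two equally likely classes, $p^c=G\gamma$ and $(2-G)\gamma$. The unconditional secant is identically zero.

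A *$\delta$-accurate call* at any $(x,t,s)$ returns both $\Phi^c_{t,s}(x)$ and $v^c(x,t)$, each with an arbitrary error of size at most $\delta$. Either order of $t$ and $s$ is allowed.

**Theorem 2 (Balanced classes).** *Fix $w>1$ and a sufficiently small $a>0$. There are $c,\varepsilon>0$ such that the following hold for all large $R$.*

(i) *For $\delta\in(0,1]$, a sampler whose output is within TV distance $\varepsilon$ of $\rho$ throughout $\mathcal G(a,R)$ needs at least*
$$c\left\lfloor\frac{\log R}{10\log\log(R/\delta)}\right\rfloor$$
*$\delta$-accurate calls.*

(ii) *For $\delta\le1/R$ and every fixed $\eta>0$, TV error $o(1)$ is attainable with $O((\log R)^{1+\eta})$ calls that use only tangents.*

In one dimension, a secant matches quantiles, so it depends only on distribution functions at its two end points. Equation (3) instead accumulates a square along the whole path. We plant oscillations that contribute to this square and are invisible from both coarser and finer scales.

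### 4.2 Rare Classes

Let $\mathcal D(d,R)$ consist of labeled distributions $x_1=y+g$ in $\mathbb R^d$, where $|y|\le R$ and $g$ is independent of $y$ and the label.

In each round, a *separate sampler* asks arbitrary questions about $p^c$ alone and about $p^u$ alone. Its *bandwidth* is the number of answer bits per round. The answers may include rounded secants, Jacobians, likelihoods, or outputs of any network trained on just one of the two laws.

**Theorem 3 (Rare classes).** *Fix $w>1$. There are $c,C>0$ such that the following hold for $R\ge C$.*

(i) *Let $\log R\le L\le R^{1/11}$ and $d\ge CL$. Suppose a separate sampler of bandwidth $e^L$ attains TV error at most $1/4$, or $W_1$ error at most $cR$, on every instance in $\mathcal D(d,R)$ with class probability at least $e^{-CR^2}$. Then it uses at least $cR^2/L^{11}$ rounds.*

(ii) *For $\varepsilon\in(0,1)$, $W_1$ error $\varepsilon$ is attainable throughout $\mathcal D(d,R)$ in $O(R^2+\log(1/\varepsilon))$ rounds of tangent calls, with bandwidth polynomial in $d$, $R$ and $\log(1/\varepsilon)$.*

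**Remark 4.** Returning the initial noise already gives $W_1$ error $O(R)$. Thus (i) rules out more than a constant-factor improvement on doing nothing. Its Wasserstein bound also covers rule (2) in exact arithmetic, on any time grid. With $R\asymp\sqrt d$, the hard instances can be placed in $y\in[-1,1]^d$, giving $\widetilde\Theta(d)$ rounds.

The proof uses the fact that (1) is driven by a difference of convex functions. We arrange for this difference to describe $O(\log R)$ gears, each turning twice as fast as its predecessor. The last gear alternately applies one table stored in $p^c$ and another stored in $p^u$. All proofs are in Appendix A.

## 5 Limitations

The bounds are asymptotic and worst-case. They concern the exact guided ODE and make no prediction about FID. Theorem 2 bounds total calls at a small constant TV error; it does not bound parallel rounds. Theorem 3 uses a rare class and exponentially light parts of the data distribution. Whether a polynomial bound holds for balanced classes in $\mathcal D(d,\sqrt d)$ is not settled here.

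## 6 Conclusion

Embedding guidance in the training target can achieve a speed-up that no inference rule recovers from separate secants. In the two settings studied, even essentially perfect secants leave the worst-case cost of guidance close to that of an ordinary ODE solver.

## Appendix A: Proofs

Auxiliary notation is local to each subsection. Constants may depend on $w$, and in A.2–A.3 also on $a$. Limits are taken as $R\to\infty$.

### A.1 Proof of Proposition 1

(a) The Gaussian $g-tz/\sigma_t$ is independent of $y$ and of $tg+\sigma_tz$. Hence $v=\mathbb E[y\mid x_t]$, and Bayes' rule applies.

(b) Under $p^u$, given $x_t=x$, the pair $(x_1,\dot x_t)$ has the law of $(tx+\sigma_tg,\ g/\sigma_t)$. Reweighting by $G$ and integrating by parts gives both tangents.

Put $G_t=P_tG$, $v=v^c$ and $D=\partial_xv-xv$. Then $\partial_x\log G_t=tv$, and the continuity equation gives $\partial_t\log G_t=-D-tv^2$. If $\rho_t$ is the guided density at time $t$, then along $\dot x=wv$,
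$$\tfrac d{dt}\log G_t=-D+(w-1)tv^2,\qquad \tfrac d{dt}\log(\rho_t/\gamma)=-wD.$$
Subtract $w$ times the first identity from the second, and use $G_0=\rho_0/\gamma=1$. ∎

### A.2 Proof of Theorem 2(i)

**The instances.** Put
$$b=\log(R/\delta),\qquad K=\Big\lfloor\frac{\log R}{10\log b}\Big\rfloor,\qquad \ell_j=b^{-10j},\qquad\Lambda_j=b^4\ell_j\quad(1\le j\le K).$$
We may assume $K\ge1$. Call a quantity *negligible* if it is $O(e^{-c'b^2})$ for a constant $c'>0$. Multiplying by a fixed power of $R$, $b$ or $1/\delta$ preserves this property.

Fix a Gevrey-2 cutoff $\chi$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The Fourier transforms of $\chi^{(i)}(x)$ and $x\chi^{(i)}(x)$, for $i\le2$, are $O(e^{-c'\sqrt{|\omega|}})$.

Fix a smooth, even, $2\pi$-periodic $\psi$ that has mean zero, vanishes on $[-1,1]$, and has a nonzero first cosine coefficient. The first harmonic dominates after enough smoothing. So there are constants $s_0,c_0>0$ and $r_0\in(0,1/4)$ with
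$$|\mathbb E\psi''(x+sg)|\ge c_0\quad\text{for }|x|\le2r_0,\ s\in[s_0,s_0+r_0]. \tag{4}$$

A *packet* $u=(j,\xi)$, of level $j$ and center $\xi$, is the function
$$h_u(x)=a_1\ell_j\,\chi\Big(\frac{x-\xi}{\Lambda_j}\Big)\psi\Big(\frac{x-\xi}{\ell_j}\Big),$$
where $a_1>0$ is a sufficiently small constant. Let $\Xi$ be a Poisson process of packets, whose level-$j$ centers have intensity $1/(K\Lambda_j)$ on $[-2,2]$.

A packet is *active* if its support misses the supports of all other packets of equal or smaller level. Set
$$h=\sum_{u\text{ active}}h_u,\qquad G=1+h'-xh.$$
Active supports are disjoint, so there are $O(R)$ of them. Moreover $|G-1|\le Ca_1$ and $|G'|\le Ca_1R$. Since $G\gamma=\gamma+(h\gamma)'$, we have $G\in\mathcal G(a,R)$.

**Lemma 5.** *A level-$j$ packet contributes negligibly to $P_th$, $P_tG$ and $P_tG'$ at $x$ if $\sigma_t\ge b\ell_j$, or if $tx$ is farther than $b\sigma_t$ from its support.*

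*Proof.* The second case is a Gaussian tail bound. For the first, each contribution before smoothing is a sum of boundedly many terms
$$O(R)\,\tilde\chi\big((x-\xi)/\Lambda_j\big)\,\tilde\psi\big((x-\xi)/\ell_j\big).$$
Here $\tilde\chi$ is one of the cutoff functions above and $\tilde\psi\in\{\psi,\psi',\psi''\}$.

Fourier expansion gives frequencies $k/\ell_j+\omega/\Lambda_j$ with integer $k\ne0$. The part with $|\omega|\ge b^4/2$ has negligible total coefficient mass. Smoothing multiplies the remainder by at most $e^{-b^2/8}$. ∎

**Lemma 6.** *Let $h,\tilde h$ be two such instances, $\Delta=\tilde h-h$, and $x'=\Phi^c_{t,s}(x)$. Then*
$$|\tilde\Phi^c_{t,s}(x)-x'|\le18\big(|P_t\Delta(x)|+|P_s\Delta(x')|\big).$$

*Proof.* Let $\Gamma$ be the Gaussian distribution function. Gaussian integration by parts shows that the time-$t$ distribution function is $F_t=\Gamma+t\gamma P_th$. The flow preserves its value. With $\tilde x'=\tilde\Phi^c_{t,s}(x)$, this gives
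$$\tilde F_s(\tilde x')-\tilde F_s(x')=t\gamma(x)P_t\Delta(x)-s\gamma(x')P_s\Delta(x').$$
All densities lie between $\gamma/2$ and $3\gamma/2$. Thus, at every point between $x'$ and $\tilde x'$, both Gaussian tail probabilities are within a factor three of those at $x$.

The function $\gamma\circ\Gamma^{-1}$ is concave and vanishes at $0$ and $1$. So $\gamma$ on this interval is also within a factor three of $\gamma(x)$. The left side therefore has modulus at least $\gamma(x)|\tilde x'-x'|/6$. ∎

**Two test sets.** A packet $(j,\xi)$ is *near* $x$ if $|x-\xi|\le3\Lambda_j$. It *shelters* $x$ if $|x-\xi|\le\Lambda_j/4$ and $(x-\xi)/\ell_j$ is within $r_0$ of $2\pi\mathbb Z$. In that case its support is at distance at least $3\ell_j/4$ from $x$.

Let $B$ be the set of $x\in[-1,1]$ with no near packet. Let $A$ be the set of $x\in[-1,1]$ with exactly one near packet, which shelters $x$. That packet is necessarily active, and $G=1$ on $A\cup B$.

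For each $x\in[-1,1]$, near packets have total intensity $6$. Sheltering packets have intensity $\beta/K$ at each level, where $\beta=r_0/(2\pi)+o(1)$ is independent of $x$ and the level. Hence
$$\Pr(x\in B)=e^{-6},\qquad\Pr(x\in A)=\beta e^{-6}.$$

**The guided law is depleted on $A$.** Follow the guided trajectory backwards from $x\in B$. At level $i$, either $\sigma_t\ge b\ell_i$, or $|tx-x|\le\sigma_t^2=o(\Lambda_i)$. All supports of that level are at distance at least $2\Lambda_i$ from $x$.

Lemma 5 therefore makes the velocity negligible while $|x(t)-x|\le\ell_K/10$. So the trajectory never leaves this neighborhood, and (3) gives $\rho(x)=(1+o(1))\gamma(x)$.

Now let $x\in A$ be sheltered by $(j,\xi)$. The same argument applies while $\sigma_t\le\ell_j/b^2$. Beyond that point, all finer levels are negligible.

Until $\sigma_t=(s_0+r_0)\ell_j$, only the sheltering packet matters, provided $|x(t)-x|\le\ell_j$. The speed is $O(a_1/\ell_j)$ for a duration $O(\ell_j^2)$. For small $a_1$, the displacement is thus at most $r_0\ell_j/2$. On this stretch,
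$$P_tG'(x(t))=\frac{a_1}{\ell_j}\Big[\mathbb E\psi''\Big(\frac{tx(t)-\xi+\sigma_tg}{\ell_j}\Big)+o(1)\Big].$$
By (4) and $t\,dt=-\sigma_t\,d\sigma_t$, the integral in (3) is bounded below by a positive constant. So $\rho\le(1-\kappa)\gamma$ on $A$, for a constant $\kappa>0$.

With $m=e^{-6}\int_{-1}^1\gamma$, we conclude that
$$\mathbb E\rho(B)=m+o(1),\qquad\mathbb E\rho(A)\le(1-\kappa)\beta m. \tag{5}$$

**A sampler cannot avoid $A$.** Suppose a sampler makes $N\le\kappa K/4$ calls and outputs $\hat x$. Answer with independent Laplace errors of scale $\delta/b$. All errors are at most $\delta$ with probability $1-o(1)$. Extend the sampler arbitrarily to other answers.

Fix $\Xi$ and a transcript, including the sampler's randomness, with $\hat x\in B$. Each call has two end points, $(x,t)$ and $(\Phi^c_{t,s}(x),s)$. Say that an end point $(x,t)$ *probes* level $j$ if
$$\max\{\sigma_t,|tx-\hat x|\}\in[\ell_j/b^2,\,3\Lambda_j].$$
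These intervals are disjoint, so at most $2N$ levels are probed.

Insert a packet $u$ of an unprobed level $j$ that shelters $\hat x$. This adds $h_u$ and deactivates only finer packets that meet its support. Every changed packet is supported at distance between $\ell_j/2$ and $2\Lambda_j$ from $\hat x$.

At each end point, either $\sigma_t\ge b\ell_j$, or $tx$ is farther than $b\sigma_t$ from that annulus. By Lemmas 5 and 6, every exact answer changes negligibly. The likelihood of the transcript is therefore multiplied by at least $1-o(1)$.

The Mecke formula [20, Theorem 4.1] states that, for a Poisson process of intensity $\lambda$ and $H\ge0$,
$$\mathbb E\sum_{u\in\Xi}H(u,\Xi\setminus u)=\int\mathbb EH(u,\Xi)\,\lambda(du).$$
Take $H(u,\Xi)$ to be the probability, on instance $\Xi\cup\{u\}$, that $\hat x\in B(\Xi)$ and $u$ shelters $\hat x$. We obtain
$$\Pr(\hat x\in A)\ge\beta\big(1-2N/K-o(1)\big)\Pr(\hat x\in B).$$
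If the TV error is at most $\varepsilon$ on every instance, (5) gives
$$(1-\kappa)\beta m+\varepsilon\ge\beta(1-\kappa/2)(m-\varepsilon)-o(1).$$
This is false for a sufficiently small constant $\varepsilon$. ∎

### A.3 Proof of Theorem 2(ii)

Divide time at the noise levels $s_i=2^{-i}$, $i\ge0$. Let $\rho_i$ be the guided density there, and let $\Psi_i$ be the guided map to the next level. Stage $i$ lasts $O(s_i^2)$, and Gaussian smoothing gives $\partial_x^kv^c=O(as_i^{-k-1})$. Consequently, with $C$ independent of $a$,
$$|\Psi_i-\mathrm{id}|\le Cas_i,\qquad|\Psi_i'-1|\le Ca,\qquad|\Psi_i''|\le Ca/s_i.$$
Changing variables gives $\|\rho_{i+1}'\|_1\le(1+Ca)\|\rho_i'\|_1+Ca/s_i$. For small $a$, it follows that $\|\rho_i'\|_1=O(1/s_i)$.

When $s_i\le1/R$, the Lipschitz bound on $G$ gives $|\Psi_i-\mathrm{id}|=O(Rs_i^2)$ and $|\Psi_i'-1|=O(Rs_i)$. Hence $\mathrm{TV}(\rho_i,\rho_{i+1})=O(Rs_i)$. Stopping after $J=\lceil2\log_2R\rceil$ stages thus costs $o(1)$.

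Consider the chain that applies $\Psi_i$ and then adds Gaussian noise of standard deviation $s_i/J^2$. By the bound on $\|\rho_i'\|_1$, the added noise costs $O(1/J)$ in total variation overall. The chain stays in $|x|\le\log J$ with probability $1-o(1)$. Computing each $\Psi_i$ there to accuracy $s_i/J^4$ costs a further $O(1/J)$, by coupling the Gaussians.

Finally, $\partial_tP_th=xP_th'-tP_th''$. In the variables $(x/s_i,t/s_i^2)$, derivatives of the field of any fixed order are therefore polylogarithmic in $J$ on this region. An explicit Runge–Kutta method of fixed order $p$ reaches the required accuracy with $O(J^{5/p})$ calls per stage. Errors $\delta\le1/R$ are below its tolerance. Take $p\ge5/\eta$. ∎

### A.4 Proof of Theorem 3(i)

We construct instances of radius $O(R)$, assuming $\log R\le L\le R^{1/10}$. Replacing $R$ by a constant fraction of itself then gives the theorem.

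**Pointer chasing.** Alice and Bob hold maps $g_A,g_B:[m]\to[m]$. Starting at $1$, apply them alternately $K$ times, beginning with $g_A$. We use the following bound [16, Corollary 1.3]: a randomized protocol with at most $K-1$ messages, Alice first, that finds the parity of the result with error at most $1/3$ communicates $\Omega(m/K+K)$ bits.

Take $K=\lceil R^2/L^{11}\rceil$ and $m=\lceil e^{6L}\rceil$. Use nodes $(j,i)$, for $0\le j\le K$ and $i\in[m]$, together with two absorbing nodes $\star$ and $\circ$. For $j<K$, a player with map $g$ sends $(j,i)$ to $(j+1,g(i))$. Both players send $(K,i)$ to $\star$ if $i$ is odd, and to $\circ$ otherwise. We keep the names $g_A,g_B$ for these maps.

By a volume packing, the nodes $i$ can be assigned unit vectors $c_i$ in dimension $O(L)$ at mutual distance at least $1/2$. Let $\beta_i$ be translates of a smooth radial bump with values in $[0,1]$, equal to one within $1/10$ of $c_i$ and zero beyond $1/5$. Define
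$$N=\sum_i\beta_ic_i,\qquad M_A=\sum_i\beta_ic_{g_A(i)},\qquad M_B=\sum_i\beta_ic_{g_B(i)}.$$

**Coordinates.** Put $\theta=tx$ and $\tau=t^2/2$, so that
$$d\theta/d\tau=\theta/(2\tau)+wv^c-(w-1)v^u.$$
Set
$$\nu=\frac1{20L},\qquad q=\frac{R^2}{L^9},\qquad q_l=2^{l-n}q,\qquad E_l=2^{n-l}L^6\quad(0\le l\le n),$$
where $n$ is chosen so that $q_0\in[L^3,2L^3)$. Then $n\le3L$ and $q_lE_l=R^2/L^3$. Also put $q_*=q$ and $E_*=L^2$.

We use $O(L)$ coordinates: planar blocks $l=1,\dots,n$, a register block $*$, an output coordinate $o$ and a padding coordinate $p$. For $l\in\{1,\dots,n,*\}$, let $X_l=\sqrt{q_l}\,\theta_l$. The gears and registers are
$$\zeta_l=1+X_l/\sqrt{E_l}=|\zeta_l|e^{\mathrm i\phi_l},\qquad Z=(U,V,S)=(c_{(0,1)},0,0)+X_*/\sqrt{E_*}.$$
Here $U$ and $V$ lie in the space of codewords, and $S$ is a scalar. Time supplies the driving angle:
$$\phi_0=\nu q_0(\tau-\tfrac14),\qquad X_0=\sqrt{E_0}\,\phi_0=\kappa(\tau-\tfrac14),\qquad\kappa=\nu q_0\sqrt{E_0}.$$
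Let $\mathcal R$ be the region $\tau\in[0,1/2]$, $|\zeta_l|\in[3/4,5/4]$, $|U|,|V|,|S|\le3$.

**The potential.** Let $\chi_A$ be a smooth periodic function of $\phi_n$ with values in $[0,1]$, supported in $[\pi/8,7\pi/8]$ and equal to one on $[\pi/4,3\pi/4]$. Let $\chi_B$ be its shift by $\pi$. With $\alpha_l=\arcsin((n+1-l)\nu)$, define on $\mathcal R$
$$F=\sum_{l=1}^nE_l\Big[\cos(2\phi_{l-1}-\phi_l+\alpha_l)-\tfrac12(|\zeta_l|-1)^2\Big]+E_*W,$$
$$\begin{aligned}W={}&-\tfrac12|Z|^2+(1-\chi_B)\langle U,N(U)\rangle+\chi_B\langle U,M_B(V)\rangle\\&+(1-\chi_A)\langle V,N(V)\rangle+\chi_A\big(\langle V,M_A(U)\rangle+S\beta_\star(U)\big).\end{aligned}$$
Extend each summand to all $X$ by fixed smooth radial cutoffs in its spatial blocks. Let $F_B$ be the term containing $M_B$, and let $F_A=F-F_B$. Each of these depends on only one player's input.

Each summand is its weight $E$ times a function with bounded first and second derivatives in $(\phi_0,\zeta,Z)$. It involves two blocks, both of weight at least $E$, and each block occurs in at most two summands. Thus, in the variables $X$, both $F_A$ and $F_B$ have Hessian norm at most a constant $C_0\ge1$. Their gradients in block $l$ are $O(\sqrt{E_l})$.

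The functions
$$\Lambda_A=\frac{C_0|X|^2+F_A}{w},\qquad\Lambda_B=\frac{C_0|X|^2-F_B}{w-1}$$
therefore have Hessians between two positive constants, as do their Legendre transforms $\Lambda_A^*,\Lambda_B^*$. Also $w\Lambda_A-(w-1)\Lambda_B=F$. For a large constant $C_1$, their gradients on $\mathcal R$ lie in the convex set
$$\mathcal Y=\{|Y_0|\le C_1L^2\sqrt{E_0},\ \ |Y_l|\le C_1\sqrt{E_l}\text{ for }l\ne0\}.$$

**Lemma 7.** *Let $X\in\mathcal R$ and $\Lambda\in\{\Lambda_A,\Lambda_B\}$. Under the density proportional to $e^{\langle X,Y\rangle-\Lambda^*(Y)}$ on $\mathcal Y$, we have $\mathbb E|Y-\nabla\Lambda(X)|=O(\sqrt L)$.*

*Proof.* We use the standard estimate for strongly log-concave laws. The function $Q=\Lambda^*-\langle X,\cdot\rangle$ is strongly convex, with minimizer $Y^\circ=\nabla\Lambda(X)\in\mathcal Y$. The field $(Y-Y^\circ)e^{-Q}$ has nonnegative outward flux through $\partial\mathcal Y$. The divergence theorem gives
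$$\dim\mathcal Y\ge\mathbb E\langle Y-Y^\circ,\nabla Q\rangle\ge c\,\mathbb E|Y-Y^\circ|^2.\qquad∎$$

**The data.** Given $Y\in\mathcal Y$, set $y_l=\sqrt{q_l}Y_l$ for $l\ne0$. Then $\sum_l|y_l|=o(R)$ and $\kappa|Y_0|=o(R^2)$. Define three probability laws, with independent uniform signs and all unspecified coordinates zero.

- **Active.** Draw $Y$ with density proportional to $e^{-\Lambda_A^*}$ on $\mathcal Y$. Independently draw $I\in\{0,1\}$, with odds $e^{-L^{3/2}/2}$ for $I=1$. Add $\sqrt{qL}\,I$ to the $S$-coordinate of $y_*$, and set $y_o=RI$. Choose $y_p$, with a random sign, so that $|y|^2=4R^2-\kappa Y_0$.
- **Idle.** Set $y_p=\pm P$, where $P^2=(4+200w)R^2$.
- **Bob.** Draw $Y$ with density proportional to $e^{-\Lambda_B^*}$ on $\mathcal Y$, and set $y_o=\pm R$. Choose $y_p$, with a random sign, so that $|y|^2=C_2R^2-\kappa Y_0$. Take $C_2$ large enough that $(w-1)|y_p|\ge2wP$.

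Let $\mu_A$ be the equal mixture of the first two laws, reweighted by $e^{|y|^2/4}$ and normalized. Obtain $\mu_B$ from the third law by the same reweighting. The posteriors of Proposition 1(a) are then tilts of the unreweighted laws by
$$\exp\big(\langle\theta,y\rangle-(\tau-\tfrac14)|y|^2\big). \tag{6}$$

Let $\mu_0$ be $\mu_A$ for one fixed table. Changing the table changes $\Lambda_A$, and hence $\Lambda_A^*$, uniformly by $O(L^2)$. So $\mu_A\le e^{R^2}\mu_0$. Define
$$\mu^c=\mu_A,\qquad\mu^u=(1-e^{-C_3R^2})\mu_B+e^{-C_3R^2}\mu_0.$$
Then $\mu^u\ge e^{-(C_3+1)R^2}\mu^c$. Thus $\mu^c$ is a class of that probability within $\mu^u$, and the remainder is a second class. Alice alone determines $p^c$, and Bob alone determines $p^u$.

With probability at least $1-e^{-L}$, the initial noise has norm $O(\sqrt L)$ in our coordinates. Assume this from now on. The trajectory then has norm $O(R)$ there. For large $C_3$, the component $\mu_0$ has posterior weight at most $e^{-R^2}$, which is absorbed in the errors below.

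We derive each estimate up to the first exit from the region where it applies. The estimates themselves exclude such an exit.

**Step 1: the padding coordinate is held near zero.** Given everything except its sign, $y_p$ has posterior mean $|y_p|\tanh(|y_p|\theta_p)$. Alice has $|y_p|\le P$, so the choice of $C_2$ gives
$$d|x_p|/dt\le-R\tanh(Rt|x_p|).$$
For $t\ge1/R$, $\sinh|x_p|$ therefore decays at rate at least $R$. Hence $|x_p|\le R^{-2}$ for $t\ge t_1:=3L/R$.

From then on, averaging (6) over the sign of $y_p$ contributes a factor $\cosh(y_p\theta_p)\in[1,2]$. Without this factor, the posterior of $Y$ in the active law, and in Bob's law, is exactly that of Lemma 7. With it, the bound of that lemma changes by at most a factor two.

**Step 2: Alice switches on quickly.** Omitting the padding factor, the log-odds of active against idle are
$$\ell(\tau)=200wR^2(\tau-\tfrac14)+\log\mathbb E_{\rm active}\exp\big(\langle X,Y\rangle+I(R\theta_o+L^{3/2}S)\big).$$
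The true odds are always at most $e^\ell$, since the idle law has the larger $|y_p|$. After $t_1$, they are at least $e^\ell/2$.

In our coordinates other than $p$, we have $|y|\le2R$, $|\dot x|\le4wR$ and $|x|\le5wR$. For $\tau\ge1/8$, also $|d\theta/d\tau|\le14wR$. The second term of $\ell$ thus has modulus at most $11wR^2$. Its derivative has modulus at most $29wR^2$ for $\tau\ge1/8$.

Hence $\ell\le-R^2$ before $1/8$, $\ell\ge R^2$ after $3/8$, and $\ell'\ge R^2$ in between. Define $\tau_\pm$ by $\ell(\tau_\pm)=\pm10L$. Then $\tau_+-\tau_-\le20L/R^2$.

For $t\ge t_1$ and $l\ne0$, Lemma 7 now gives, on $\mathcal R$,
$$\frac{dX_l}{d\tau}=\frac{X_l}{2\tau}+q_l\big(\partial_{X_l}H+O(\sqrt L)\big),\qquad H=\begin{cases}F_B-C_0|X|^2,&\tau\le\tau_-,\\F,&\tau\ge\tau_+.\end{cases} \tag{7}$$
At all times, the same equation holds with the bracket replaced by $O(\sqrt{E_l})$.

**Step 3: the machine starts near its designed state.** We claim that $|X_l|=O(\sqrt L)$ for $l\ne0$ and $\tau\le\tau_+$.

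For $t\le t_1$, the crude bound gives $|x_l|=O(\sqrt L)$ and $|X_l|=t\sqrt{q_l}|x_l|=o(1)$. Next consider times up to $\tau_-$, noting that $F_B=0$ while $|\phi_n|<\pi/8$.

- While $q_l\tau\le1$, (7) gives $d|x_l|/dt\le C\sqrt{q_lL}$. Hence $|X_l|\le\sqrt2|x_l|=O(\sqrt L)$.
- Once $q_l\tau\ge1$, it gives $d|X_l|/d\tau\le-q_l(|X_l|-C\sqrt L)$.

During the switch, $X_l$ changes by $O(q_l\sqrt{E_l}\,L/R^2)=o(1)$. This proves the claim.

The output coordinate satisfies
$$\dot x_o=wR\Pr(\text{active},I=1)-(w-1)R\tanh(Rtx_o)+o(1), \tag{8}$$
where the probability is posterior. Given that Alice is active, and for $t\ge t_1$, the odds of $I=1$ are within a factor two of
$$\exp\big(R\theta_o+L^{3/2}(S-\tfrac12)\big). \tag{9}$$
Before $\tau_-$, the first term of (8) is $o(1)$. For $t\ge1/4$ and $|x_o|\ge1/R$, the second pulls toward zero at speed $\Omega(R)$. So $|x_o|\le1/R$ by $t=1/2$.

By (9), this bound persists while $S\le1/4$. The one-sided bound $x_o\ge-1/R$ persists in any case.

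At $\tau_+$, the second term of $\ell$ consequently has modulus at most $R^2|\tau_+-1/4|+O(R)$. Therefore $\tau_+=1/4+O(1/R)$. At that time, $\phi_0$ and every $\zeta_l-1$ are $O(L^{-5/2})$, and $Z$ is within $O(L^{-1/2})$ of $(c_{(0,1)},0,0)$.

**Step 4: the last gear turns steadily.** After $\tau_+$, the term $X_l/(2\tau)$ contributes $O(1)=q_lO(L^{-3})$ to $d\zeta_l/d\tau$. The radial part of (7) is therefore
$$d|\zeta_l|/d\tau=q_l\big(1-|\zeta_l|+O(L^{-5/2})\big),$$
so $|\zeta_l|=1+O(L^{-5/2})$ throughout. Put
$$T_l=\sin(2\phi_{l-1}-\phi_l+\alpha_l),\qquad D_l=T_l-(n+1-l)\nu,\qquad\omega_l=q_l^{-1}d\phi_l/d\tau,$$
with $T_{n+1}=D_{n+1}=0$. Note that $\omega_0=\nu$.

Since $2E_{l+1}=E_l$ and $E_*/E_n=L^{-4}$, the angular part of (7) gives
$$|\omega_l-\nu-(D_l-D_{l+1})|\le\epsilon,\qquad\frac{dD_l}{d\tau}=q_l\cos(2\phi_{l-1}-\phi_l+\alpha_l)\,(\omega_{l-1}-\omega_l).$$
Here $\epsilon=CL^{-5/2}$, with $C$ large enough that initially $|D_l|\le\epsilon$.

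We claim that $|D_l|<b_l:=3\epsilon\sum_{i=l}^ni$ for $1\le l\le n$. Until this fails, $|T_l|\le n\nu+o(1)<1/2$, so the cosines stay positive. At a first contact $D_l=b_l$,
$$\omega_l-\nu\ge(3l-1)\epsilon,\qquad\omega_{l-1}-\nu\le(3l-2)\epsilon.$$
Thus $dD_l/d\tau<0$, a contradiction. Contact with $-b_l$ is symmetric.

Since $b_n=o(\nu)$, we obtain
$$d\phi_n/d\tau=(1+o(1))\nu q. \tag{10}$$

**Step 5: each half-turn follows one pointer.** By (7),
$$dZ/d\tau=q\big(\nabla_ZW+O(L^{-1/2})\big).$$
Consider a half-turn with $\chi_B=0$ that begins with $|U-c_i|=O(L^{-1/2})$ and $|V|\le2$.

The bumps are constant near $c_i$, so $\partial_UW=c_i-U$ and $U$ stays there. On $|V|=2$, the force $\partial_VW=\chi_Ac_{g_A(i)}-V$ points strictly inward.

When $\chi_A=1$, we have $\partial_VW=c_{g_A(i)}-V$. By (10), this lasts at least $15L/q$, which brings $V$ within $O(L^{-1/2})$ of $c_{g_A(i)}$. Near that codeword, the same force formula holds for every value of $\chi_A$, so $V$ stays there.

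The next half-turn exchanges the registers' roles and applies $g_B$. Each write contracts the previous error by $e^{-15L}$, so errors do not accumulate.

Finally, $\partial_SW=\chi_A\beta_\star(U)-S$. If the answer is even, $S=o(1)$ throughout. If it is odd, then within $K+3$ half-turns we have $S\ge3/4$ for a duration at least $1/q$. By (10), this happens by $\tau=1/4+O(1/L)$, hence before $t=3/4$. In both cases $|S|\le2$.

**Step 6: the answer becomes macroscopic.** In the even case, Step 3 gives $|x_o(1)|\le1/R$.

In the odd case, (8) and (9) give $\dot x_o\ge R/2$ and $d\theta_o/d\tau\ge R/3$ while $S\ge3/4$. After a duration $1/q$, we have $R\theta_o\ge L^9/4$. The odds (9) then remain large for every $|S|\le2$. So $\dot x_o\ge R/2$ persists, and $x_o(1)\ge R/8$.

**The reduction.** Suppose a sampler has TV error at most $1/4$ or $W_1$ error at most $R/100$. Thresholding its output coordinate at $R/16$ finds the parity with error below $1/3$. For $W_1$, this follows from Markov's inequality under an optimal coupling.

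Using shared randomness, Alice and Bob simulate each round with one message each. Fewer than $K/2$ rounds would give at most $K-1$ messages and $O(Ke^L)=O(e^{3L})$ bits. Since $m/K\ge e^{4L}$, this contradicts the pointer-chasing bound. ∎

**Proof of Remark 4.** By Proposition 1(a), each tangent has norm at most $R$ and is $R^2$-Lipschitz. The first fact gives the $O(R)$ error of returning $z$.

The second makes a step of (2) $2we^{R^2}$-Lipschitz. On our instances, its displacement lies in $O(L)$ known coordinates. Rounding these to $O(R^4)$ bits simulates up to $R^2$ exact steps with error at most one, so $L=5\log R$ suffices.

Our supports also have $\ell_1$-norm $O(R)$. The orthogonal discrete cosine matrix has entries of modulus at most $\sqrt{2/d}$. It therefore maps them into $[-1,1]^d$ when $R$ is a small constant times $\sqrt d$. ∎

### A.5 Proof of Theorem 3(ii)

Let $D$ be the guided field. It has norm at most $2wR$ and Lipschitz constant at most $M=2wR^2$. Put $Z=|z|+2wR$, which bounds the trajectory.

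Perturb a trajectory point by complex amounts at most $1/(16R)$ in space and $1/(16RZ)$ in time. The exponent in Proposition 1(a) changes by at most $1/4$, so $D$ is holomorphic there with $|D|\le4wR$. The solution thus extends to a disc of radius $1/(32RZ)$ about each time, with $|\dot x|\le4wR$.

Divide $[0,1]$ into $\lceil64RZ\rceil$ equal pieces of length $h$. Let $\mathcal I$ interpolate at $p$ Gauss–Legendre nodes on each piece. Cauchy–Schwarz and exactness of Gauss quadrature give
$$\int_{\rm piece}|\mathcal Iu|\le h\max_{\rm nodes}|u|.$$
Comparison with Taylor polynomials at the midpoints yields $\int_0^1|\mathcal I\dot x-\dot x|\le16wR\,4^{-p}$.

Start from $x^{(0)}=z$ and iterate
$$x^{(j+1)}(t)=z+\int_0^t\mathcal I\big[\tilde D(x^{(j)}(\cdot),\cdot)\big],$$
where $\tilde D$ is computed to accuracy $\delta$. Each iteration takes one round. If $e_j(i)$ is the maximum error on piece $i$, then
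$$e_{j+1}(i)\le Mh\sum_{k\le i}e_j(k)+\delta',\qquad\delta'=\delta+16wR\,4^{-p}.$$
In the norm $\max_i(1-2Mh)^ie(i)$, the summation operator has norm at most $1/2$. Since $Mh\le1/64$, the final error is at most
$$e^{3M}\big(2^{1-j}wR+2\delta'\big).$$
Taking $j$, $p$ and $\log(1/\delta)$ of order $R^2+\log(1/\varepsilon)$ makes this at most $\varepsilon/2$.

To bound the bandwidth uniformly, return $z$ whenever $|z|>\sqrt d+\sqrt{2\log(4wR/\varepsilon)}$. By Gaussian concentration, this adds at most $\varepsilon/2$ to the expected error. ∎
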